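# Rolling Stock Rotation without Wear Predictions: Polylogarithmic Guarantees for Additive Wear with a Small Reserve Fleet

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive maintenance assigns trips to vehicles on the basis of wear forecasts. We ask how much these forecasts are worth when wear is additive, maintenance resets it, and surplus vehicles may accompany a trip. Given only a possibly fractional flow of $k$ vehicles, we construct in randomized polynomial time a rotation plan that covers all trips. Its expected load on every arc is at most $1+\varepsilon$ times the flow. If there is a single workshop, it needs $(1+\varepsilon)k$ vehicles plus polylogarithmically many.

The plan does not depend on any wear data. Nevertheless, take any fixed wear profile whose maintenance limit can be met on the given flow, even fractionally. With high probability, the plan exceeds this limit by a factor of at most $\mathrm{polylog}/\varepsilon^3$, or $\mathrm{polylog}/\varepsilon$ if the flow is integral. For known wear with any number of parameters, this gives a polynomial-time approximation with the same violation of the limits and without state expansion. Examples show that an almost logarithmic factor is unavoidable without forecasts, and that a factor of order $1/\varepsilon$ is unavoidable for fractional flows.

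## 1 Introduction

Maintenance regimes differ in what they assume to be known. A preventive regime follows a fixed plan, a condition-based regime reacts to measurements, and a predictive regime plans with forecasts. Prause and Borndörfer [16] build forecasts into rolling stock rotation planning by expanding the event-graph of the timetable with discretized health states. They obtain a sequence of linear programming bounds and observe small gaps on real timetables.

This approach has two prices. It needs a forecast for every trip and every monitored component, and its graph grows exponentially with the number of health parameters. It is therefore natural to ask how much better a planner with perfect forecasts can be than a planner with none.

For a deterministic plan, the answer can be a factor proportional to the fleet size, since all demanding trips may fall to one vehicle. In this article, we show that randomization and a small reserve fleet reduce the factor to a polylogarithmic one for additive wear. This holds on every timetable.

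### 1.1 Related Work

The state-expanded event-graph was introduced for one health parameter in [17] and extended to several in [16]. Neither the convergence results nor the lower bounds of [16] relate the linear relaxation to an operable plan in the worst case. For mileage limits, compact models with a resource flow are standard, see [4, 8]. We use such a model as our benchmark.

Routing a fleet under maintenance limits has also been studied for aircraft. Gopalan and Talluri [9] treat short maintenance intervals. Meunier, Parmentier, and Tellache [15] prove that the finite-horizon problem is NP-complete. For one known weight function, Bhaskar et al. [3] give logarithmic guarantees for disjoint paths in series-parallel graphs. Liu et al. [14] show that fractional and integral flows can differ widely in their longest path. For a single vehicle and many known weight functions, one obtains the robust shortest path problem, for which Li, Xu, and Zhang [13] give a polylogarithmic approximation in quasi-polynomial time. In our setting, the graph is arbitrary, the weights are unknown, and a whole fleet has to cover every trip.

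Our notion of a plan that is fixed before the data is modeled on Räcke's oblivious routing [18]. The cluster hierarchy in Section 5 is a variant of the hierarchies in [18, 12]. The labels used there combine lifted Markov chains [5] with the cut-matching game [10] and matrix multiplicative weights [1]. They serve the same purpose as the unpredictable paths of Benjamini, Pemantle, and Peres [2]. Grouping a sparse network into pieces that survive sampling, as in Section 4, is an idea familiar from disjoint path routing [19].

### 1.2 Contribution

We assume additive wear that is reset by maintenance, and we allow surplus vehicles to accompany trips. Let $x$ be a flow of $k$ vehicles, and let $N$ be a size parameter that is polynomial in the graph size, $k$, $1/\varepsilon$, and the inverse error probability. Our main result is Theorem 8. From $x$ alone, it produces a random plan with the following properties.

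- Every arc $a$ is used at least $\lfloor x_a\rfloor$ times, and at most $(1+\varepsilon)x_a$ times in expectation.
- At most $(1+\varepsilon)k+O(\log^2N)$ vehicles are under way at any time. With a single workshop, this is the fleet size.
- For each fixed wear profile whose limit can be met fractionally on $x$, the limit is exceeded by a factor of at most $O(\varepsilon^{-3}\log^{17}N)$ with high probability. For integral $x$, the factor is $O(\varepsilon^{-1}\log^{17}N)$.

For a given integral vehicle circulation, perfect forecasts are thus worth at most a polylogarithmic factor against a planner with a small reserve. This also holds for the expected number of failures of Weibull components of fixed shape (Corollary 10). If the wear is known, we can optimize the movements as well, in time polynomial in the number of health parameters (Corollary 9). Proposition 11 shows that the general guarantee is best possible up to its exponents.

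The central difficulty is the coverage of all trips. Good routes that are sampled independently cover the timetable, in general, only after the fleet has been multiplied by a logarithmic factor. We instead start from an arbitrary plan and repair it with a few *convoys* of reserve vehicles, which exchange duties with the regular vehicles at random.

### 1.3 Outline

Section 2 states the problem. Section 3 provides a tail bound for the wear of a randomly routed vehicle. Section 4 introduces the convoys, and Section 5 constructs the routes on which they run. Section 6 combines these parts and presents the consequences and the lower bounds. We conclude in Section 7.

## 2 Problem Formulation

Let $G=(V,A)$ be an acyclic event-graph with source $s$ and sink $t$, whose nodes are ordered chronologically. Its arcs represent trips, deadhead trips, waiting, and workshop visits. Each arc has a cost $c_a\ge0$ and a demand $\ell_a\in\mathbb Z_{\ge0}$, which for a trip is the required number of vehicles. We write $A[X]$ for the arcs inside a node set $X$ and $\delta(X)=\delta^+(X)\cup\delta^-(X)$ for the arcs leaving or entering it.

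A set $R\subseteq V$ of *reset nodes* contains $s$, $t$, and the nodes at which a vehicle is freshly maintained. A *route* is a directed path between two reset nodes with no reset node in its interior. A *plan* is a finite family of routes, and its *load* on an arc is the number of its routes using that arc. Its *width* is the largest number of routes under way at the same point of the chronological order.

We make the following assumptions.

**(A1)** A *wear vector* is a vector $w\in\mathbb R^A_{\ge0}$, and the wear of a route is $w(P)=\sum_{a\in P}w_a$. Wear vectors do not depend on our random choices. Initial wear is placed on the arcs leaving $s$.

**(A2)** Demands are lower bounds. Further vehicles may use any arc at its cost and wear.

**(A3)** All reset nodes lie at one workshop, where vehicles start and end the horizon and can wait without cost or wear.

Assumption (A3) is needed only to count vehicles. Under it, a plan of width $K$ can be operated by $K$ vehicles.

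In the terms of [16], we treat degradation functions that are translations of the parameters, possibly after a monotone change of each coordinate. The admissible health states form a box. Examples are mileage, door cycles, and the loss in mean and gain in variance of a normally distributed health state. General non-linear degradation and the per-trip failure costs of [16] are not covered. Initial and final vehicle positions can be prescribed by demands.

Suppose that $d$ wear vectors $w^1,\dots,w^d$ are known, each with its limit scaled to one, and that $K$ vehicles are available. The resource flow relaxation is

$$
\begin{aligned}
\text{(RF)}\quad \min\ & c^Tx\\
\text{s.t. }& x\ge\ell\text{ is an $s$-$t$ flow of value at most }K,\\
& r^i_a\ge0,\qquad r^i_a+w^i_ax_a\le x_a &&\forall a\in A,\ \forall i, &&(1)\\
& \textstyle\sum_{a\in\delta^+(v)}r^i_a=\sum_{a\in\delta^-(v)}(r^i_a+w^i_ax_a)&&\forall v\notin R,\ \forall i. &&(2)
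\end{aligned}
$$

It has $O(d|A|)$ variables. We use only the following property of its solutions.

**Definition 1.** A wear vector $w$ is *$x$-admissible* if $w_a\le1$ whenever $x_a>0$, and
$$\sum_{a\in A[X]}w_ax_a\le x(\delta(X))\qquad\forall X\subseteq V\setminus R.$$

**Lemma 1.** *If $x$ is a nonnegative combination of routes with $w(P)\le1$, then (1) and (2) have a solution for $w$. If they have a solution, then $w$ is $x$-admissible.*

*Proof.* Let $\nu_P$ be the coefficient of $P$. Define $r_a$ as the sum, over all $P\ni a$, of $\nu_P$ times the wear of $P$ before $a$. This vector satisfies (1) and (2).

For the second claim, (1) gives $w_a\le1$ if $x_a>0$. Summing (2) over $X$ gives $\sum_{a\in A[X]}w_ax_a\le r(\delta^+(X))\le x(\delta^+(X))$. ∎

In particular, (RF) is a relaxation of the linear program on the completely state-expanded graph, whose solutions are combinations of routes that respect the limits.

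## 3 Bounding the Wear by Energies

A *route chain* consists of a finite state set $S$, a finite initial measure, and a substochastic transition matrix whose transitions form an acyclic graph. It induces a finite measure $\mu$ on trajectories $\omega$. The *mass* $\pi_\sigma$ of a state $\sigma$ is the measure of the trajectories that visit it.

**Definition 2.** Let $Z\subseteq S$ and $f:S\to\mathbb R$. Let $z_1,\dots,z_m$ be the states of $\omega$ in $Z$, in order, and put $f(z_0)=f(z_{m+1})=0$. The *energy of $f$ on $Z$* is
$$\mathcal E_Z(f)=\int\sum_{j=0}^{m}\big(f(z_{j+1})-f(z_j)\big)^2\,d\mu.$$

The next lemma turns a Hardy-type inequality into a tail bound. Its last step is Kac's moment formula [7].

**Lemma 2.** *Let $w:S\to\mathbb R_{\ge0}$, $Z_1,\dots,Z_r\subseteq S$, and $\Lambda\ge1$ satisfy*
$$\sum_{\sigma\in S}\pi_\sigma w_\sigma f(\sigma)^2\le\Lambda\sum_{i=1}^r\mathcal E_{Z_i}(f)\qquad\forall f:S\to\mathbb R.\tag{3}$$
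*Put $\beta=8\Lambda r$ and $W=\sum_\sigma\pi_\sigma w_\sigma$. Then, for all $\zeta>0$, the trajectories with $w(\omega)>2\beta\ln(1+W/\zeta)$ have measure at most $\zeta$.*

*Proof.* We use the semi-inner product $\langle g,g'\rangle=\sum_\sigma\pi_\sigma w_\sigma g(\sigma)g'(\sigma)$. For $g\ge0$, let $(Tg)(\sigma)$ be the expected sum of $wg$ along the trajectory from $\sigma$ on, including $\sigma$. Put $f=Tg$ and $\Psi(\omega)=\sum_{\sigma\in\omega}w_\sigma g(\sigma)$. The Markov property gives $\int\Psi^2d\mu\le2\langle g,Tg\rangle$.

Fix $Z$, and let $\Psi_j$ be the part of $\Psi$ collected strictly before $z_j$. Put $\Psi_0=0$, and put $\Psi_j=\Psi$ and $f(z_j)=0$ for $j>m$. For $j\ge1$, the quantity $M_j=\Psi_j+f(z_j)$ is the conditional expectation of $\Psi$ given the trajectory up to its $j$-th visit to $Z$, or up to its end if there is no such visit. With $M_0=0$, orthogonality of martingale increments gives
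$$\int\sum_{j\ge0}(M_{j+1}-M_j)^2\,d\mu=\int\Psi^2\,d\mu.$$
Since $g\ge0$, we also have $\sum_j(\Psi_{j+1}-\Psi_j)^2\le\Psi^2$. Hence,
$$\mathcal E_Z(f)\le4\int\Psi^2d\mu\le8\langle g,Tg\rangle.$$
Now (3) yields $\|Tg\|^2\le\beta\|g\|\,\|Tg\|$, that is, $\|Tg\|\le\beta\|g\|$ for all $g\ge0$.

Expanding a power of $w(\omega)$ into chronologically ordered tuples of states, we obtain
$$\int w(\omega)^{j+1}d\mu\le(j+1)!\,\langle1,T^j1\rangle\le(j+1)!\,\beta^jW\qquad\forall j\ge0.$$
Thus, $\int(e^{w(\omega)/(2\beta)}-1)\,d\mu\le W/\beta\le W$, and Markov's inequality proves the claim. ∎

## 4 Covering All Trips with Convoys

In this section, we are given two plans. The *base* $\mathcal B$ has load $b$ and may wear its vehicles arbitrarily badly. The *pool* $\mathcal Q$ has load $y\ge b$ and consists of good routes, but it is too large to be operated. We show that a small random part of the pool is enough to repair the base.

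Let $U\ge\max\{4,|A|,y(A)\}$ and $p\in(0,1)$, and put
$$J=\lfloor\log_2|A|\rfloor+1,\qquad q=\lceil32p^{-1}\ln U\rceil.$$

### 4.1 Constructing the Plan

1. **Owners.** For each arc $a$, assign distinct pool routes through $a$ to the base routes through $a$. The assigned pool route is the *owner* of that occurrence of $a$.

2. **Blocks.** Scan each base route and close a *block* as soon as its arcs have $q$ distinct owners. These blocks are *full*. Any remaining arcs form a last block that is not full. The *contact* of a block with one of its owners is the tail of the first arc of the block owned by that route.

3. **Selection.** Draw two independent subfamilies $\mathcal S_1,\mathcal S_2\subseteq\mathcal Q$, each containing every pool route independently with probability $p$. The routes in $\mathcal S_1\cup\mathcal S_2$ are *selected*, and their contacts are *active*. Each selected route is operated by a *convoy* of $J$ copies.

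4. **Stops.** A base route *stops* at its ends and at the active contacts of its blocks. For a selected route, let $v_0,\dots,v_m$ be its ends and its contacts, in order and without repetition. Its copy $j\in\{0,\dots,J-1\}$ stops at $v_m$ and at every $v_i$ with $2^j\mid i$. The section of a route between two consecutive stops is a *ride*.

5. **Exchange.** At every node outside $R$, equally many rides end and begin. Link them by a uniformly random bijection, independently at all nodes.

The linked rides form a plan. Its load is $b$ plus $J$ times the load of the selected routes. No wear vector is used in the construction.

### 4.2 Bounding the Wear

**Theorem 3.** *Let $w$ be a wear vector with $w(Q)\le1$ for all $Q\in\mathcal Q$. With probability at least $1-1/U$, all routes of the constructed plan have wear $O(p^{-1}\log^3U)$.*

*Proof.* Each pool route owns at most one occurrence of each of its arcs, so it owns wear at most one in total. Hence, every block $I$ has wear $w(I)\le q$. There are at most $U$ blocks.

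*Groups.* Assign each full block to one of its owners in $\mathcal S_1$, if there is one, by a fixed rule. For each $Q\in\mathcal S_1$, sort the assigned blocks by the position of their contacts on $Q$. Cut this list greedily into consecutive *groups* of wear in $[q,2q)$ and a *remainder* of wear less than $q$. For a group $\Gamma$, let $w_\Gamma(O)\le1$ be the part of its wear that is owned by $O\in\mathcal Q$. We require the following events.

- (a) Every full block has an owner in $\mathcal S_1$.
- (b) Every block has at most $12pq$ active contacts.
- (c) Every group satisfies $\sum_{O\in\mathcal S_2}w_\Gamma(O)\ge p\,w(\Gamma)/2$.

For one block, (a) fails with probability at most $e^{-pq}$, and (b) with probability at most $2^{-12pq}$. The groups depend only on $\mathcal S_1$, so by Chernoff's bound, (c) fails for one group with probability at most $e^{-pq/8}\le U^{-4}$. All three events therefore hold with probability at least $1-1/(2U)$. We fix such a selection and put $n_0=12pq+1=O(\log U)$.

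Let $f:V\to\mathbb R$ vanish on $R$, and let $D$ be the sum of $(f(\mathrm{head}\,e)-f(\mathrm{tail}\,e))^2$ over all rides $e$. We claim that
$$\sum_{\text{rides }e}w(e)f(\mathrm{tail}\,e)^2\le O(q\log U)\,D.\tag{4}$$
Below, $\mathrm{osc}(X)$ denotes the difference between the maximum and the minimum of $f$ on $X$.

*Convoys.* Let $D_Q$ be the part of $D$ contributed by the convoy on $Q$. Let $D_Q[i,i']$ be the part contributed by its rides between $v_i$ and $v_{i'}$. Since $m<2^J$, the interval $[i,i']$ is a union of at most $2J$ dyadic intervals, each of which corresponds to a ride. The Cauchy–Schwarz inequality and $f(v_0)=0$ give
$$(f(v_i)-f(v_{i'}))^2\le2J\,D_Q[i,i'],\qquad F_Q:=\max_if(v_i)^2\le2J\,D_Q.\tag{5}$$
The rides of a convoy have total wear at most $J$. All convoys together thus contribute at most $2J^2D$ to the left-hand side of (4).

*Blocks.* Let $D_I$ be the part of $D$ contributed by the base rides that contain an arc of the block $I$, and let $X_I$ be the set of their end nodes. The set $X_I$ contains all active contacts of $I$. By (b), there are at most $n_0$ such rides, and they are consecutive. By (a), every base ride meets at most two blocks. Hence,
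$$\mathrm{osc}(X_I)^2\le n_0D_I,\qquad\sum_ID_I\le2D.\tag{6}$$
The base contributes at most $\sum_Iw(I)\max_{X_I}f^2$ to (4). We split this sum into three parts.

First, if $I$ is not full, then $X_I$ contains a reset node. By (6), these blocks contribute at most $2qn_0D$.

Second, if $I$ lies in the remainder of $Q$, then $X_I$ contains a stop of $Q$. Hence, $\max_{X_I}f^2\le2F_Q+2n_0D_I$. By (5) and (6), all remainders contribute at most $4q(J+n_0)D$.

Third, let $\Gamma$ be a group of $Q$ whose contacts with $Q$ range from $v_i$ to $v_{i'}$. Put $X_\Gamma=\bigcup_{I\in\Gamma}X_I$. Any two nodes of $X_\Gamma$ are joined through their blocks and the convoy on $Q$, so
$$\mathrm{osc}(X_\Gamma)^2\le D_\Gamma:=8n_0\sum_{I\in\Gamma}D_I+4J\,D_Q[i,i'].$$
Different groups use disjoint sets of blocks and disjoint sets of convoy rides. Thus, $\sum_\Gamma D_\Gamma\le(16n_0+4J)D$.

Every $O\in\mathcal S_2$ with $w_\Gamma(O)>0$ has a stop in $X_\Gamma$, which implies $\max_{X_\Gamma}f^2\le2F_O+2D_\Gamma$. We average this inequality over $O\in\mathcal S_2$ with weights $w_\Gamma(O)$ and apply (c):
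$$w(\Gamma)\max_{X_\Gamma}f^2\le\frac4p\sum_{O\in\mathcal S_2}w_\Gamma(O)F_O+4qD_\Gamma.$$
Since $\sum_\Gamma w_\Gamma(O)\le1$, all groups contribute at most $(8J/p)D+4q(16n_0+4J)D$. This proves (4).

*The random exchange.* Consider the route chain whose states are the rides and the stops outside $R$. It starts with mass one on each ride that leaves $R$. It moves from a ride to its head, or ends if the head is in $R$, and from a stop to a uniformly random ride beginning there. Every ride has mass one. Since $G$ is acyclic, the measure of a trajectory equals the probability that the exchange step creates it.

Give each ride its wear, which is at most $2q$, and give the stops wear zero. For a function $f$ on all states, extended by zero to $R$, we have
$$D\le2\mathcal E_S(f),\qquad f(e)^2\le2f(\mathrm{tail}\,e)^2+2(f(e)-f(\mathrm{tail}\,e))^2.$$
Thus, (4) implies (3) with $r=1$ and $\Lambda=O(q\log U)$. The total wear is at most $(J+1)U$. By Lemma 2, the expected number of routes with wear above $O(q\log^2U)$ is at most $1/(2U)$. ∎

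## 5 A Wear-Independent Pool of Routes

If a solution of the state-expanded linear program is at hand, its routes can be sampled to form the pool. Without wear data, we need a different source of good routes, which this section supplies.

Let $x$ be an integral $s$-$t$ flow and $U\ge\max\{4,x(A)\}$. We delete arcs without flow and isolated nodes, and we merge $R$ into one node $\rho$. A loop at $\rho$ is a route of its own and has wear at most one for admissible $w$, so we set the loops aside. If any arcs remain, then $x$ is a positive circulation on a strongly connected graph with at most $U$ nodes. In this section, $(V,A)$ denotes that graph.

### 5.1 The Cluster Hierarchy

For a partition $\mathcal C_i$ of $V$, let $F_i$ be the set of arcs between different parts. Put $\deg_i(X)=\sum_{v\in X}x(F_i\cap\delta(v))$.

**Lemma 4.** *One can compute in polynomial time partitions $\mathcal C_0,\dots,\mathcal C_h$, each refining the next, with $h=O(\log U/\log\log U)$. Here, $\mathcal C_0$ consists of the singletons and only $\mathcal C_h$ equals $\{V\}$. For some $\varphi\le1$ with $\varphi=\Omega(\log^{-3}U)$, all $C\in\mathcal C_{i+1}$ and $X\subseteq C$ satisfy*
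$$x(\delta(X)\cap A[C])\ge\varphi\min\{\deg_i(X),\deg_i(C\setminus X)\}.\tag{7}$$

*Proof.* Leighton and Rao [11] give a polynomial-time $O(\log n)$-approximation, on graphs with $n$ weighted nodes, for the minimum ratio of the capacity of a cut to the smaller of the weights of its two sides.

Start with $\mathcal C_i=\{V\}$ for all $i\ge1$, and put $\varphi_0=1/(4\log_2^2U)$. Suppose this algorithm finds, for some $i$ and some $C\in\mathcal C_{i+1}$ with weights $\deg_i$, a cut of ratio less than $\varphi_0$. Then we split $C$ along this cut in $\mathcal C_{i+1}$ and in all finer partitions. When no such cut is found, (7) holds with $\varphi=\varphi_0/O(\log U)$.

Consider any stage of the process. Put $a_i=x(F_i)$, $\bar a_i=\sum_{j\ge i}a_j$, and $\gamma=1/(2\log_2U)\le1/4$. Charge each cut found for index $i$ to its side with fewer nodes. A node is charged at most $\log_2U$ times for this index, and $\deg_i$ never decreases. These cuts therefore have total capacity at most $2\varphi_0a_i\log_2U=\gamma a_i$.

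Every arc of $F_{i+1}$ lies in a cut found for some index $j\ge i$. Hence, $a_{i+1}\le\gamma\bar a_i$. Only finitely many $a_i$ are nonzero, so downward induction gives $\bar a_{i+1}\le2\gamma\bar a_i$. Indeed,
$$\bar a_{i+1}=a_{i+1}+\bar a_{i+2}\le\gamma\bar a_i+\tfrac12\bar a_{i+1}.$$
It follows that $\bar a_0\le2U$ and $a_i\le2U(\log_2U)^{-i}$. As $x$ is integral and the graph is connected, only $O(\log U/\log\log U)$ partitions ever differ from $\{V\}$. This also bounds the number of splits by a polynomial. Let $h$ be the first index with $\mathcal C_h=\{V\}$. ∎

The parts of $\mathcal C_i$ are the *clusters of level $i$*. Equal sets on different levels count as different clusters, so the clusters form a tree. Let $A(C)$ be the set of arcs with at least one end in $C$. The *terminals* of $C\in\mathcal C_{i+1}$ are the arcs in $Z(C)=F_i\cap A(C)$. They are exactly the boundary arcs of the children of $C$.

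### 5.2 The Label-Expanded Graph

We expand the graph by labels instead of health states. A vehicle draws a label whenever it enters a cluster, and the label slightly biases its movement until it leaves.

Put $\eta=1/(2h)$. A *context* for a cluster $C$ of level $i$ is a vector $u$ on $A(C)$ that is conserved at every node of $C$ and satisfies
$$(1-\eta)^{h-i}x\le u\le(1+\eta)^{h-i}x.$$
In particular, $x/2\le u\le2x$. We recursively define a flow network $\hat G(C,u)$. Each of its states carries an arc of $A(C)$, and the states carrying $a$ have total throughput $u_a$. Each arc of $\delta(C)$ has exactly one state. The number $T$ is fixed in Lemma 6.

- For level $0$ and $C=\{v\}$, there is one state per arc at $v$. We send flow $u_au_{a'}/u(\delta^+(v))$ from each entering arc $a$ to each leaving arc $a'$.
- For higher levels, there is one state per terminal of $C$. We choose $T$ *drifts* $g_1,\dots,g_T$. A drift $g$ specifies, for every child $C'$, a vector $g^{C'}$ on $A(C')$ that is conserved at the nodes of $C'$ and satisfies $|g^{C'}|\le u$. For every child and each of the $2T$ *labels* $(j,\pm)$, we take a copy of $\hat G(C',u\pm\eta g_j^{C'})$. We scale its flow by $1/(2T)$ and identify its boundary states with the corresponding terminal states.

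The $2T$ contexts of a child average to $u$, so flow is conserved at every state that carries an arc inside $C$.

A walk in this network follows the outgoing flow proportionally. It can follow every walk of the original graph with positive probability, so it leaves each copy of a child almost surely. For terminals $a$ and $a'$, let $K_j(a,a')$ be the flow that enters a child at $a$ and next leaves it at $a'$. Here we use the unscaled copies and average over the two labels $(j,\pm)$. For $f:Z(C)\to\mathbb R$, put
$$L_j(f)=\sum_{a,a'}K_j(a,a')(f_a-f_{a'})^2,\qquad L=\frac1T\sum_{j=1}^TL_j.$$
The pairs involving a terminal $a$ have total $K_j$-weight at most $2u_a$.

The next lemma shows that a drift can force movement, regardless of what happens inside the children.

**Lemma 5.** *For every $\psi:Z(C)\to\mathbb R$, one can compute a drift $g_j$ such that, for all choices of the drifts on lower levels,*
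$$\sum_{a,a'}K_j(a,a')\,|\psi_a-\psi_{a'}|\ge\frac{\eta\varphi}5\min_{m\in\mathbb R}\sum_{a\in Z(C)}u_a|\psi_a-m|.$$

*Proof.* Choose a drift $g$ that maximizes
$$Y=\sum_{C'}\Big(\sum_{a\in\delta^+(C')}g^{C'}_a\psi_a-\sum_{a\in\delta^-(C')}g^{C'}_a\psi_a\Big).$$
The total signed change of $\psi$ over all passages through a child depends only on the boundary flows. Its sums over the children for the labels $(j,+)$ and $(j,-)$ differ by $2\eta Y$. Hence, the left-hand side of the claim is at least $\eta Y$.

By linear programming duality, there is an $H:C\to\mathbb R$ with
$$Y=\sum_{C'}\Big(\sum_{vv'\in A[C']}u_{vv'}|H_v-H_{v'}|+\sum_{v\in C'}\ \sum_{a\in\delta(v)\cap\delta(C')}u_a|\psi_a-H_v|\Big).$$
Let $C$ have level $i+1$, and let $m$ be a median of $H$ with respect to $\deg_i$. We use the triangle inequality and then integrate (7) over the level sets of $H$ above and below $m$. This gives
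$$Y\ge\frac12\sum_{vv'\in A[C]}x_{vv'}|H_v-H_{v'}|\ge\frac\varphi2\sum_{v\in C}\deg_i(v)|H_v-m|.$$
Comparing each $\psi_a$ with the value of $H$ at an end of $a$ in $C$, we conclude
$$\sum_au_a|\psi_a-m|\le Y+2\sum_{v\in C}\deg_i(v)|H_v-m|\le5Y/\varphi.\qquad∎$$

**Lemma 6.** *There are $T=O(\log^{10}U)$ and $\lambda=\Omega(\log^{-9}U)$ such that the drifts can be chosen to satisfy*
$$L(f)\ge\lambda\min_{m\in\mathbb R}\sum_{a\in Z(C)}u_a(f_a-m)^2\qquad\forall f\tag{8}$$
*in every copy of every cluster of positive level. The network $\hat G(V,x)$ can be constructed in expected time polynomial in $U$.*

*Proof.* Consider the functions on $Z(C)$ with $u$-mean zero, with the $u$-weighted inner product. On this space, each $L_j$ is a self-adjoint operator with spectrum in $[0,4]$. We choose the drifts one after another. In round $j$, put
$$E_j=\exp\Big(-\frac14\sum_{j'<j}L_{j'}\Big),\qquad X_j=E_j/\operatorname{tr}E_j.$$
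Draw a centered Gaussian $f$ with covariance $X_j$, and let $\sigma_{aa'}^2$ be the variance of $f_a-f_{a'}$. We have $\mathbb E\|f\|^2=1$ and $\mathbb E\|f\|^4\le3$. By the Paley–Zygmund inequality, $\|f\|^2\ge1/2$ holds with probability at least $1/12$. For a suitable $\xi=O(\log U)$, all pairs satisfy $(f_a-f_{a'})^2\le\xi\sigma_{aa'}^2$ with probability at least $23/24$. We redraw $f$ until both conditions hold.

Let $m$ be a $u$-median of $f$, and put $B=\sum_au_a(f_a-m)^2\ge\|f\|^2\ge1/2$. We apply Lemma 5 to $\psi=(f-m)|f-m|$ and construct the copies for the labels $(j,\pm)$ recursively. Zero is a median of $\psi$, and
$$|\psi_a-\psi_{a'}|\le|f_a-f_{a'}|\,\big(|f_a-m|+|f_{a'}-m|\big).$$
The Cauchy–Schwarz inequality therefore gives $\eta\varphi B/5\le\sqrt{4B\,L_j(f)}$. Thus,
$$\operatorname{tr}(X_jL_j)=\sum_{a,a'}K_j(a,a')\sigma_{aa'}^2\ge\frac{L_j(f)}\xi\ge\lambda_0:=\frac{\eta^2\varphi^2}{200\,\xi}.$$

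The Golden–Thompson inequality and the bound $e^{-z}\le1-z/2$ on $[0,1]$ yield $\operatorname{tr}E_{j+1}\le e^{-\lambda_0/8}\operatorname{tr}E_j$. Since $\operatorname{tr}E_1\le U$, the smallest eigenvalue of $\sum_jL_j$ is at least $T\lambda_0/2-4\ln U$. Choosing $T=\lceil16\lambda_0^{-1}\ln U\rceil$ proves (8) with $\lambda=\lambda_0/4$.

Each cluster has at most $(2T)^h=U^{O(1)}$ copies. The drifts are solutions of flow problems, and the $K_j$ are solutions of linear systems of polynomial size. Gaussians and matrix exponentials enter only the choice of $\psi$. Computing them to polynomially many bits affects only the constants. ∎

### 5.3 Bounding the Wear

We cut the stationary walk in $\hat G(V,x)$ whenever it passes through $\rho$, and we add the loops that were set aside. This gives a route chain whose trajectories are routes of $G$ and whose masses are the throughputs. In particular, the routes through an arc $a$ have measure $x_a$.

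**Theorem 7.** *For every $x$-admissible $w$, the routes of this chain with wear above $O(\log^{12}U)$ have measure at most $1/U$.*

*Proof.* We ignore the loops. Let $Z_i$ be the set of states that carry an arc of $F_i$, for $0\le i<h$. We verify (3) for these sets. Fix a function $f$ on the states.

Choose one label for each level, independently and uniformly. These labels determine one copy of every cluster and one state of every arc $a$. Let $f_a$ be the value of $f$ at that state. Each copy is chosen with probability equal to the factor by which its flow was scaled. The mass of a state of $a$ therefore differs from $x_a$ times its probability by a factor of at most two. In particular,
$$\sum_\sigma\pi_\sigma w_\sigma f(\sigma)^2\le2\,\mathbb E\sum_ax_aw_af_a^2.\tag{9}$$

For a cluster $C$ of positive level, let $M_C$ be the $u$-mean of $f$ on the terminals of the chosen copy. Put $V_C=\sum_{a\in Z(C)}x_a(f_a-M_C)^2$. For the singleton $\{\rho\}$, put $M_{\{\rho\}}=0$ and $V_{\{\rho\}}=\sum_{a\in\delta(\rho)}x_af_a^2$. Let $\mathcal T$ be the tree formed by all these clusters.

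*Bounding the variances.* Consecutive visits of the uncut walk to $Z_i$ are precisely the passages through copies of clusters of level $i$. The expected sum of $L(f)$ over the chosen copies of level $i+1$ is thus the flow-weighted sum of $(f(\sigma)-f(\sigma'))^2$ over such consecutive visits.

If two consecutive visits lie on the same route, their term also appears in $\mathcal E_{Z_i}(f)$. Otherwise, they are the last visit of one route and the first visit of a later one, and their term is at most $2f(\sigma)^2+2f(\sigma')^2$. The whole sum is therefore at most $2\mathcal E_{Z_i}(f)$. Moreover, $\mathbb EV_{\{\rho\}}\le2\mathcal E_{Z_0}(f)$. By (8), we obtain
$$\mathbb E\sum_{C\in\mathcal T}V_C\le O(1/\lambda)\sum_{i<h}\mathcal E_{Z_i}(f).\tag{10}$$

*Summing along the tree.* Let $C'\in\mathcal T$ have parent $C$. The arcs of $\delta(C')$ occur in both $V_{C'}$ and $V_C$, so
$$x(\delta(C'))(M_{C'}-M_C)^2\le2V_{C'}+2\sum_{a\in\delta(C')}x_a(f_a-M_C)^2.$$
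A terminal lies on the boundary of at most two children. Summed over all edges of $\mathcal T$, the left-hand sides are thus at most $6\sum_CV_C$.

Let $C_a$ be the lowest cluster that contains both ends of $a$. Then $a$ is a terminal of $C_a$. We write $f_a$ as $f_a-M_{C_a}$ plus the at most $2h$ differences of $M$ along the path in $\mathcal T$ from $C_a$ to $\{\rho\}$.

Consider the arcs whose path uses the tree edge above $C'$. If $\rho\notin C'$, they lie in $A[C']$. If $\rho\in C'$, they lie in $A[V\setminus C']\cup\delta(C')$. In both cases, admissibility bounds their total value of $x_aw_a$ by $2x(\delta(C'))$. The Cauchy–Schwarz inequality and $w\le1$ now give
$$\sum_ax_aw_af_a^2\le13(2h+1)\sum_{C\in\mathcal T}V_C.$$
Together with (9) and (10), this is (3) with $r=h$ and $\Lambda=O(h/\lambda)=O(\log^{10}U)$. Since $W\le U$, Lemma 2 proves the claim. ∎

## 6 The Resulting Rotation Plan

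### 6.1 The Main Result

**Theorem 8.** *Assume (A1) and (A2). Let $x$ be a rational $s$-$t$ flow of value $k\ge1$, and let $\varepsilon,\zeta\in(0,1/2]$. Put $N=\lceil C_0(|A|+k)/(\varepsilon\zeta)\rceil$ for a sufficiently large absolute constant $C_0$. From $G$, $R$, $x$, $\varepsilon$, and $\zeta$ alone, one can compute a random plan with the following properties, in expected time polynomial in $N$ and the input length.*

1. *Its load on each arc $a$ is at least $\lfloor x_a\rfloor$, and at most $(1+\varepsilon)x_a$ in expectation.*
2. *Its width is at most $(1+\varepsilon)k+O(\log^2N)$.*
3. *For every $x$-admissible $w$, with probability at least $1-\zeta$, all its routes have wear at most $\alpha=O(\varepsilon^{-3}\log^{17}N)$.*

*If $x$ is integral, one can take $\alpha=O(\varepsilon^{-1}\log^{17}N)$.*

*Proof.* *Scaling.* Decompose $x$ into at most $|A|$ paths and round their coefficients up to multiples of $N^{-10}$. This gives a flow $\bar x$ of value $\bar k\le k+N^{-9}$ with $x\le\bar x\le x+N^{-9}$. Call an arc *small* if $x_a<N^{-6}$. All other arcs satisfy $\bar x_a\le(1+1/N)x_a$. We construct the route chain of Section 5 for $N^{10}\bar x$, with $U=N^{12}$.

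*The pool.* We sample an $s$-$t$ path by starting at $s$ and repeatedly drawing a route of the chain, conditioned on starting at the current reset node. By flow conservation, each route occurs with probability equal to its measure divided by $N^{10}\bar k$.

Draw $m=\lceil600\,\varepsilon^{-2}\bar k\ln N\rceil$ such paths independently, and put $M=m/\bar k\le N^3$. Their routes form the pool. Its load $y$ is an $s$-$t$ flow, and each $y_a$ is binomial with mean $M\bar x_a$. We check two conditions.

- (C1) The pool uses no small arc.
- (C2) Every arc with $x_a\ge1$ satisfies $y_a\ge(1-\varepsilon/10)Mx_a$.

Each fails with probability at most $1/N$, by Markov's and Chernoff's inequality, respectively.

*The base.* Put $x'=y/((1-\varepsilon/10)M)$. By the integrality of flow polytopes, we can draw an integral flow $b$ with $\mathbb Eb=x'$ whose entries and value are obtained by rounding those of $x'$ up or down. Then $b\le y$, the value of $b$ is at most $(1+\varepsilon/5)k+1$, and (C2) gives $b\ge\lfloor x\rfloor$. The base is any decomposition of $b$ into routes.

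*The convoys.* We apply Section 4 with $p=\varepsilon/(20JM)$. At any time, $m$ pool routes are under way, and the expected number of selected ones among them is at most $2pm=\varepsilon\bar k/(10J)$. We check a third condition.

- (C3) At no time are more than $12pm+3\log_2N$ selected routes under way.

By Chernoff's inequality, it also fails with probability at most $1/N$. If one of the three checks fails, we restart from the sampling of the pool. None of the checks involves $w$.

*Loads and width.* By (C3), the convoys add at most $0.6\,\varepsilon\bar k+O(\log^2N)$ to the width. This proves property 2. Small arcs have load zero. On any other arc, the expected load is at most
$$\frac1{1-3/N}\Big(\frac1{1-\varepsilon/10}+\frac\varepsilon{10}\Big)\bar x_a\le(1+\varepsilon)x_a.$$
This proves property 1.

*Wear.* Let $w^\circ$ be obtained from $w$ by setting it to zero on small arcs. Then $w^\circ/2$ is admissible for $N^{10}\bar x$. By Theorem 7, all pool routes have $w^\circ$-wear at most some $\alpha_0=O(\log^{12}N)$, except with probability at most $1/N$. Under (C1), $w$ and $w^\circ$ agree on the pool.

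Theorem 3, applied to $w/\alpha_0$, bounds the wear of the plan by $O(\alpha_0p^{-1}\log^3N)$, except with probability at most $1/N$. We have $p^{-1}=O(\varepsilon^{-3}\log^2N)$. After conditioning on the checks, the total error probability is at most $(2/N)/(1-3/N)\le\zeta$.

If $x$ is integral, we take $\bar x=b=x$ and $m=\lceil600\,k\ln N\rceil$, and we replace (C2) by $y\ge x$. The same argument then applies with $p^{-1}=O(\varepsilon^{-1}\log^2N)$. ∎

### 6.2 Consequences

We first consider known wear. In this case, the movements and the maintenance visits can be optimized too.

**Corollary 9.** *Assume (A1) to (A3), let $\varepsilon\in(0,1/2]$, and let (RF) be feasible with $d$ wear vectors, $K$ vehicles, and $\ell\ne0$. Put $N'=d(|A|+K)/\varepsilon$. In expected time polynomial in $N'$ and the input length, one can find a plan that meets all demands and has the following properties.*

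- *It costs at most $1+\varepsilon$ times the value of (RF).*
- *It needs at most $(1+\varepsilon)K+O(\log^2N')$ vehicles.*
- *It exceeds each wear limit by a factor of at most $O(\varepsilon^{-3}\log^{17}N')$.*

*Proof.* Solve (RF). By Lemma 1, every $w^i$ is admissible for the optimal flow. Apply Theorem 8 with $\varepsilon/2$ in place of $\varepsilon$ and with $\zeta=\varepsilon/(8d)$. By Markov's inequality, the cost bound holds with probability at least $\varepsilon/4$. The wear bound fails for some $i$ with probability at most $\varepsilon/8$. Both bounds can be checked, so we repeat until they hold. ∎

By Lemma 1, the same guarantees hold relative to the completely state-expanded linear program.

Next, we fix an integral circulation and compare our plan with a planner who knows the wear and assigns vehicles to the same movements. If a component has a Weibull lifetime of shape $\kappa>1$, and its scale is absorbed into $w$, then $w(P)^\kappa$ is its cumulative hazard on $P$. Under minimal repair, this is the expected number of failures.

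**Corollary 10.** *Assume (A1) and (A2), let $x$ be integral, and fix $\kappa>1$. For a suitable $\zeta$ that is inverse polynomial in $(|A|+k)/\varepsilon$, the plan $\mathcal P$ of Theorem 8 has the following property. For every wear vector $w$ and every decomposition of $x$ into routes $Q$ with coefficients $\nu_Q>0$, we have*
$$\max_{P\in\mathcal P}w(P)\le\alpha\max_Qw(Q)$$
*with probability at least $1-\zeta$, and*
$$\mathbb E\sum_{P\in\mathcal P}w(P)^\kappa\le2\alpha^{\kappa-1}\sum_Q\nu_Qw(Q)^\kappa.$$
*Here, $\alpha=O(\varepsilon^{-1}\log^{17}N)$.*

*Proof.* The first claim follows from Lemma 1 by scaling $w$.

For $\theta>0$, write $w=w'+w''$ on the support of $x$ as follows. Let $x_aw'_a$ be the sum, over $Q\ni a$, of $\nu_Q$ times the part of $w_a$ that lies within the first $\theta$ units of wear of $Q$. The resource flow from the proof of Lemma 1, with wear truncated at $\theta$, shows that $w'/\theta$ is admissible. Furthermore, $w''\ge0$ and
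$$\sum_ax_aw''_a=\sum_Q\nu_Q(w(Q)-\theta)_+.$$

Let $\hat w$ be the largest wear on the support of $x$. Let $\Delta=|A|(2k+O(\log^2N))$ be the bound on the total load of $\mathcal P$ given by its width. By Theorem 8,
$$\mathbb E\sum_P(w(P)-\alpha\theta)_+\le(1+\varepsilon)\sum_Q\nu_Q(w(Q)-\theta)_++\zeta\Delta\hat w.$$
The left-hand side vanishes for $\theta\ge|A|\hat w$, as we may assume $\alpha\ge1$. Integrating over $0<\theta<|A|\hat w$ against $\kappa(\kappa-1)\theta^{\kappa-2}$ gives
$$\alpha^{1-\kappa}\,\mathbb E\sum_Pw(P)^\kappa\le(1+\varepsilon)\sum_Q\nu_Qw(Q)^\kappa+\zeta\Delta\kappa|A|^{\kappa-1}\hat w^\kappa.$$
Since $x$ is integral, we have $\hat w^\kappa\le\sum_Q\nu_Qw(Q)^\kappa$. It remains to choose $\zeta$ such that $\zeta\Delta\kappa|A|^{\kappa-1}\le1/2$. ∎

The second inequality can be summed over any number of components of shape $\kappa$ without further loss.

### 6.3 Lower Bounds

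The first of the following examples is a balls-into-bins construction. The second adapts the chains of parallel arcs used in [14].

**Proposition 11.**

1. *For large $k$, there is an instance with an integral flow $x$ of value $k$ and $k^2$ trips that has the following property. Consider any random plan that covers the trips with at most $2k$ routes. Then there is a wear vector for which $x$ decomposes into routes of wear one, while the plan has a route of wear $\Omega(\log k/\log\log k)$ with probability $1-o(1)$. For deterministic plans, the wear can be forced to be at least $k/2$.*
2. *For every integer $m\ge1$ and $\varepsilon=1/(2m)$, there is an instance with one known wear vector that has the following property. A fractional combination of routes of wear at most one meets all demands. Every plan that meets them at no more than $1+\varepsilon$ times its cost has a route of wear at least $1/(8\varepsilon)$.*

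*Proof.* In both instances, $R=\{s,t\}$.

1. Take $k$ consecutive stages, each consisting of $k$ parallel trips with flow one. If one trip per stage has wear one and the others have wear zero, then these $k$ trips can be given to different vehicles.

   Fix a plan, and choose for every trip one route that covers it as its representative. Some route represents at least $k/2$ trips, which proves the deterministic claim. Moreover, at least $k/2$ routes represent at least $k/4$ trips each.

   Now choose the wearing trip of each stage independently and uniformly. Each of these $k/2$ routes represents at least $r$ wearing trips with probability at least $(4r)^{-r}/4$. For $r=\lfloor\ln k/(3\ln\ln k)\rfloor$ and large $k$, this is at least $k^{-1/2}/4$. The counts are negatively associated [6]. The probability that all stay below $r$ is therefore at most $(1-k^{-1/2}/4)^{k/2}=o(1)$. For a random plan, averaging yields a fixed wear vector with the same bound.

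2. An arc with demand $m+1$ and no cost or wear leaves $s$. From its head, $m$ disjoint chains lead to $t$. Each chain consists of $m$ consecutive pairs of parallel arcs. One arc of each pair is a trip with demand one, cost one, and wear zero. The other has demand zero, cost zero, and wear one.

   In each chain, give coefficient $1/m$ to each of the $m+1$ routes of wear at most one. This meets all demands at cost $m^2$.

   Any plan that meets the demands sends $j\ge2$ routes through some chain. If it costs at most $m^2+m/2$, these routes traverse trips at most $3m/2$ times. Their total wear is then at least $jm-3m/2$, so one of them has wear at least $m/4$. ∎

## 7 Conclusion

We have shown that, for additive wear, one random rotation plan with a small reserve competes with perfect forecasts up to a polylogarithmic factor, for each fixed wear profile. The plan is computed from the vehicle movements alone. The same construction rounds the compact resource flow relaxation for any number of health parameters, at almost the cost and fleet size of the relaxation and with a polylogarithmic violation of the limits.

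These are worst-case statements. The exponents are far too large for direct use, we have not optimized them, and we report no computations. The results do not cover general non-linear degradation or failure costs that are charged on every trip. With several workshops, the bound on the width does not account for repositioning reserve vehicles between them.

For fractional movements, Proposition 11 shows that some additional expenditure is necessary. For a fixed integral circulation, it remains open whether a polylogarithmic guarantee without forecasts is possible with no reserve at all.
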